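\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newtheorem*{properties}{Properties}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Av}{Av}
\allowdisplaybreaks

\title{\bfseries Equivariant geometric convolutions from small filters:\\
optimal tensor order, depth, and width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract:}
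Gregory et al.\ showed that a linear map between tensor-valued images on a $d$-torus commutes with the symmetries of the grid exactly when it is a contracted convolution with an isotropic filter.
That filter may be as large as the image, whereas the filters in a network are small.
We prove that the characterization holds for networks of isotropic filters of any fixed sidelength $2r+1\ge3$, and we determine the least tensor order that such networks need.
If the input and output have the same parity, their own orders $k,k'$ suffice.
Otherwise the least order is $\max\{k,k',\lceil(d-r+\rho)/2\rceil\}$ for an explicit integer $\rho=\rho(k,k')$.
At this order, a map of radius $m$ is computed exactly at every depth $L\ge m/r$ with width $O(1+\sqrt{m^d/L})$; for a change of parity in dimension $d\ge4$ we also require $L$ to exceed a constant.
The range of depths is optimal apart from that constant, and the width is optimal up to a constant factor.

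\section{Introduction}

A simulation of a fluid or a plasma stores a scalar, a vector, or a tensor at each point of a grid.
Some of these quantities, such as vorticity and magnetic field, acquire an extra sign under reflections.
Gregory et al.\ \cite{gregory} call such arrays \emph{geometric images}, and they build networks that respect the way these images transform.
Their main theorem identifies the linear maps that commute with translations, right-angle rotations, and reflections: each is a convolution with an isotropic tensor-valued filter, followed by a contraction.

The theorem needs a filter that covers the image.
The networks of \cite{gregory}, like most convolutional networks \cite{vgg}, use stacks of filters of sidelength $3$ or $5$ instead.
Under a symmetry constraint this substitution can lose something.
For example, \cite{gregory} observes that the plane has no nonzero isotropic $3\times3$ pseudoscalar filter, although larger ones exist.
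So no stack of $3\times3$ filters acting on scalars and pseudoscalars can turn one into the other, however deep or wide it is.

One remedy is to allow tensors of higher order in the hidden layers.
This is expensive, since a tensor of order $k$ has $d^k$ components.
We determine exactly how much order is needed to recover all equivariant linear maps.
We also show that working at the least order is compatible with the least depth and, up to a constant, the least width.
In particular, in two and three dimensions every equivariant linear map between scalar and vector images of either parity is a composition of $\lfloor N/2\rfloor$ layers of sidelength $3$ that use only such images, where $N\ge2$ is the sidelength of the grid.
The number of channels is $O(\sqrt N)$ in two dimensions and $O(N)$ in three.

\paragraph{Our contribution:}
Theorem~\ref{thm:main} strengthens the characterization of \cite{gregory} from image-sized filters to filters of any fixed size, and Theorem~\ref{thm:sharp} gives the matching lower bounds.
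We review earlier work in Section~\ref{sec:related} and fix notation in Section~\ref{sec:images}.
The theorems are stated in Section~\ref{sec:functions} and applied to networks with nonlinearities in Section~\ref{sec:arch}.
All proofs are in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

Equivariant linear layers have been identified with constrained convolutions in many settings \cite{cw16,cw17,kondor,cgw,weiler}, and the theory has recently been extended to groupoids on bounded domains \cite{ibort}.
The theorem of \cite{gregory} is a result of this kind.
Such theorems describe which filters a layer may use.
Our question is which filters are generated by the small ones.

Without rotations and reflections, factorizations into small filters are known.
Zhou \cite{zhou} obtains them in one dimension by factoring polynomials.
The closest result to ours is due to He, Li, and Xu \cite{hlx}, who write a planar filter of radius $m$ as $m$ layers of $3\times3$ filters with up to $(2m-1)^2$ channels.
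Their hidden layers are shifts, which are not isotropic.
One can make the construction equivariant by running a copy for every rotation and reflection, in the manner of \cite{cw16}.
The hidden features then carry the regular representation, which for $d\ge2$ requires tensors of order at least $d$ (see Lemma~\ref{lem:cost}).
For scalar and vector images in the plane this gives order $2$ and $O(m^2)$ channels, against our order $1$ and $O(\sqrt m)$ channels at the same depth.
Hidden tensor order and depth have also been studied for universal approximation by permutation-equivariant networks \cite{maron,pacini}.
There the difficulty lies in nonlinear functions, while our obstruction already affects linear maps and comes from the size of the filters.

Several tools in our proofs are classical.
Leading terms of orbit sums, with an exponent cut into its level sets, are used in the invariant theory of Weyl groups \cite{steinberg,garsia}.
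Invariant tensors of signed permutation groups are described by set partitions \cite{tanabe}.
Lemma~\ref{lem:switch} adapts the unused-index argument that \cite{maron} applies to the alternating group.
The width bound uses the baby-step giant-step idea of Paterson and Stockmeyer \cite{ps}.
It also uses the device of reserving channels for the input and a running sum \cite{daubechies}; see \cite{stier} for recent work on trading width for depth in convolutional networks.

\section{Geometric Images and Geometric Filters}\label{sec:images}

We use the framework of \cite{gregory}, with filters written as matrices of Laurent polynomials.

\subsection{Tensors and images}

Let $e_1,\dots,e_d$ be the standard basis of $\R^d$.
We call $1,\dots,d$ the \emph{axes}.
The hyperoctahedral group $B_d$ consists of the $d\times d$ signed permutation matrices.

\begin{definition}[tensors]
For an \emph{order} $k\ge0$ and a \emph{parity} $p=\pm1$, let $\cT_{k,p}$ be $(\R^d)^{\otimes k}$, with $g\in B_d$ acting as $\det(g)^{(1-p)/2}g^{\otimes k}$.
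\end{definition}

\begin{definition}[geometric images]
The space $\cA_{N,d,k,p}$ consists of the functions $A:(\Z/N\Z)^d\to\cT_{k,p}$.
The group $G_{N,d}$ is generated by the translations and by the maps $(g\cdot A)(\bar\imath)=g\cdot A(g^{-1}\bar\imath)$ for $g\in B_d$.
A function between spaces of images is \emph{equivariant} if it commutes with $G_{N,d}$.
\end{definition}

In \cite{gregory} the elements of $B_d$ act about the center of the image.
That changes each of them by a translation and yields the same group.

\subsection{Filters and networks}

A \emph{feature space} is a finite direct sum of spaces $\cT_{k,p}$, called its \emph{channels}.

\begin{definition}[isotropic filter]
A \emph{filter} between feature spaces $U$ and $U'$ is a finite sum
\[
C=\sum_{a\in\Z^d}C(a)\,x^a,\qquad C(a)\in\Hom(U,U'),\qquad x^a=x_1^{a_1}\cdots x_d^{a_d}.
\]
It acts on images by $f_C(A)(\bar\imath)=\sum_aC(a)A(\bar\imath-a)$.
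It has \emph{radius} at most $m$ if it is supported in $[-m,m]^d$.
We set $g\cdot C=\sum_a gC(a)g^{-1}x^{ga}$, and call $C$ \emph{isotropic} if $g\cdot C=C$ for all $g\in B_d$.
\end{definition}

Under the identification $\Hom(\cT_{k,p},\cT_{k',p'})\cong\cT_{k+k',pp'}$, the image $f_C(A)$ is the contracted geometric convolution $\iota_k(A*C)$ of \cite{gregory}.
Composition of maps corresponds to multiplication of filters.

\begin{definition}[$r$-network]
Let $r\ge1$.
An \emph{$r$-network} of \emph{depth} $L\ge1$ consists of feature spaces $U_0,\dots,U_L$ and isotropic filters $C_t$ from $U_{t-1}$ to $U_t$, each of radius at most $r$.
It \emph{computes} the filter $C=C_L\cdots C_1$ and the map $f_C$.
Its \emph{order} is the largest order of a channel of $U_0,\dots,U_L$, and its \emph{width} is $\max_t\dim U_t$.
\end{definition}

\section{Equivariant functions and small filters}\label{sec:functions}

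Our starting point is the main theorem of \cite{gregory}.\footnote{The sidelength is $N$ for odd $N$ and $N+1$ for even $N$, as in Proposition~1 of \cite{gregory}. The two cases are interchanged in the printed statement of Theorem~1 there.}

\begin{proposition}[{\cite[Theorem 1]{gregory}}]\label{prop:source}
The linear equivariant functions $\cA_{N,d,k,p}\to\cA_{N,d,k',p'}$ are exactly the maps $f_C$ with $C$ isotropic of radius at most $\lfloor N/2\rfloor$.
\end{proposition}

The \emph{radius} of such a function is the least radius of an isotropic filter representing it.
We next define the order that small filters will require.

\begin{definition}[critical order]\label{def:K}
Write $k_-=\min\{k,k'\}$ and $k_+=\max\{k,k'\}$, and let
\begin{equation}
\rho=\begin{cases}
0&\text{if }k_-\le1,\\
2k_--2&\text{if }k_-\ge2\text{ and }k_+\ge2k_--2,\\
\lfloor\tfrac23(k+k'-2)\rfloor&\text{otherwise.}
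\end{cases}
\end{equation}
The \emph{critical order} is
\begin{equation}
K=\begin{cases}
k_+&\text{if }p=p',\\[2pt]
\max\bigl\{k_+,\ \lceil(d-r+\rho)/2\rceil\bigr\}&\text{if }p\ne p'.
\end{cases}
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Fix $d,r\ge1$ and types $(k,p)$, $(k',p')$.
A function $f:\cA_{N,d,k,p}\to\cA_{N,d,k',p'}$ is linear and equivariant if and only if it is computed by an $r$-network of order at most $K$.

Moreover, there are constants $c$ and $L_0\ge1$, independent of $N$ and $f$, with the following property.
If $f$ has radius $m$, then for every integer $L\ge\max\{m/r,L_0\}$ the network can be chosen with depth $L$ and width at most
\begin{equation}\label{eq:width}
c\,\bigl(1+\sqrt{m^d/L}\,\bigr).
\end{equation}
One can take $L_0=1$ if $p=p'$, or $d\le3$, or $r\ge d$.
\end{theorem}

One network attains the three bounds together.
The next theorem bounds each resource from below separately.

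\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] \emph{Order.} There is an isotropic filter $C^\star$ of radius at most $d$ that no $r$-network of order less than $K$ computes, whatever its depth and width.
Hence no such network of depth $L$ computes the map $f_{C^\star}$ when $N>2\max\{d,rL\}$.
\item[(b)] \emph{Depth.} An $r$-network computing a function of radius $m$ has depth at least $m/r$.
\item[(c)] \emph{Width.} Let $1\le m\le N/2$. For Lebesgue almost every linear equivariant $f$ of radius at most $m$, every $r$-network of depth $L$ and width $w$ computing $f$ satisfies $(2r+1)^dLw^2\ge\binom{m-1}{d}$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:K} lists some values of $K$.
For $d\le3$ we always have $K\le\max\{k,k',1\}$.
The effect of $\rho$ first appears at $d=4$ and $r=1$.
There order $2$ is enough for all maps from $2$-tensors to pseudovectors, but not for all maps from $2$-tensors to $2$-pseudotensors.

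\begin{table}[h]
\centering
\begin{tabular}{c|c|cccccc}
$(k,k')$&$\rho$&$d=2$&$d=3$&$d=4$&$d=5$&$d=6$&$d=7$\\
\midrule
$(0,0),(1,0),(1,1)$&0&1&1&2&2&3&3\\
$(2,0),(2,1)$&0&2&2&2&2&3&3\\
$(2,2)$&2&2&2&3&3&4&4\\
$(3,3)$&2&3&3&3&3&4&4\\
$(4,4)$&4&4&4&4&4&5&5\\
\bottomrule
\end{tabular}
\caption{The critical order for opposite parities and filters of sidelength $3$.}\label{tab:K}
\end{table}

\begin{remark}
The formula has the following origin.
In a filter of radius $r$ that changes parity, a component vanishes unless its input and output indices together name at least $d-r$ axes.
This accounts for $(d-r)/2$.
Some tensors can pass through the change of parity only by naming certain axes more than once, and $\rho$ is the number of indices lost to such repetitions in the worst case.
\end{remark}

\section{Consequences for \textsl{GeometricImageNet} Architectures}\label{sec:arch}

The layers of an $r$-network are the linear layers of the \textsl{GeometricImageNet} of \cite{gregory}, with filters of sidelength $2r+1$.
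To illustrate Theorem~\ref{thm:main}, put
\begin{equation}\label{eq:cs}
c_l=x_l+x_l^{-1},\qquad s_l=x_l-x_l^{-1}.
\end{equation}
In the plane, $s_1s_2(c_1-c_2)$ is an isotropic $5\times5$ filter from scalars to pseudoscalars.
A single hidden vector channel gives a factorization into isotropic $3\times3$ filters:
\[
s_1s_2(c_1-c_2)=\begin{pmatrix}c_1s_2&-c_2s_1\end{pmatrix}\begin{pmatrix}s_1\\ s_2\end{pmatrix}.
\]

The models of \cite{gregory} apply ReLU to scalar channels and a vector-neuron activation to the others.
The latter forms two learned linear combinations of channels of the same type, and returns the first wherever their inner product is nonnegative.
Our upper bounds persist with these activations, and differentiable nonlinearities cannot evade our lower bounds.

\begin{proposition}\label{prop:nonlinear}
\leavevmode
\begin{enumerate}
\item[(a)] A map computed by an $r$-network is also computed, with the same order and depth and at most twice the width, by a network that applies the above activations after every hidden layer.
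\item[(b)] Theorem~\ref{thm:sharp}, as a statement about maps on images, remains true if differentiable $B_d$-equivariant maps $U_t\to U_t$ may be applied pixelwise between the layers.
\end{enumerate}
\end{proposition}

\section{Discussion}

Small isotropic filters generate every equivariant linear map of geometric images once the hidden tensors reach the critical order.
At depth $\lceil m/r\rceil$ our networks have $O(m^d)$ weights, the same order of magnitude as the large filter that they replace.

Some questions remain.
When $p\neq p'$, $d\ge4$, and $r<d$, we have not determined the least value of $L_0$.
We have not optimized the constant in the width.
Our notion of order includes the input and output, so we do not decide when the hidden channels alone can stay below $k_+$.
Finally, the results concern exact representation with periodic boundary conditions.
They do not address numerical conditioning or whether training finds these factorizations.

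\appendix

\section{Proofs}\label{app:proofs}

We first obtain the order and depth in Theorem~\ref{thm:main} with no control of the width.
We then reduce the width, and finally prove the lower bounds.

\subsection{Proof of Proposition \ref{prop:source} and basic properties}

\begin{proof}[Proof of Proposition \ref{prop:source}]
Every $f_C$ is linear and commutes with translations, and $f_{g\cdot C}=g\circ f_C\circ g^{-1}$.
So $f_C$ is equivariant when $C$ is isotropic.
Conversely, a linear equivariant $f$ is determined by its values on images supported at the origin.
Lifting the pixels of the torus to $[-\lfloor N/2\rfloor,\lfloor N/2\rfloor]^d$ gives a filter $C$ of radius at most $\lfloor N/2\rfloor$ with $f=f_C$.
Every $g\cdot C$ also represents $f$, and hence so does their average, which is isotropic.
\end{proof}

For given input and output types, let $\cF_m$ be the space of isotropic filters of radius at most $m$.
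We will use the following immediate facts.

\begin{properties}
\leavevmode
\begin{enumerate}
\item The filters computed by $r$-networks of a given depth and at most a given order form a vector space, since networks can run in parallel. Depth can be increased by identity layers.
\item Merging consecutive layers turns a $1$-network of depth $rL$ into an $r$-network of depth $L$, without increasing order or width.
\item Transposing all coefficient matrices preserves isotropy and reverses a network. Reversing the parity of every channel also preserves isotropy.
\item A permutation of the indices of a tensor commutes with $B_d$ and can be absorbed into a layer.
\end{enumerate}
\end{properties}

\subsection{Leading terms}

Call $a\in\Z^d$ \emph{dominant} if $a_1\ge\dots\ge a_d\ge0$, and let $W_a$ be its stabilizer in $B_d$.
If $D_t=\{l:a_l=t\}$, then $W_a$ is the product of the signed permutation group of $D_0$ and the symmetric groups of the $D_t$ with $t\ge1$.
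For a linear map $T$ commuting with $W_a$, define the isotropic filter
\[
\Omega_a(T)=\sum_{g\in B_d/W_a}gTg^{-1}x^{ga}.
\]
The filters $\Omega_a(T)$ with $a$ dominant and $a_1\le m$ span $\cF_m$.
Below, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:leading}
Let $b_1,\dots,b_L$ be dominant with sum $a$, and let $T_1,\dots,T_L$ be composable linear maps such that $T_t$ commutes with $W_{b_t}$.
Then $W_a=\bigcap_tW_{b_t}$, and
\[
\Omega_{b_L}(T_L)\cdots\Omega_{b_1}(T_1)-\Omega_a(T_L\cdots T_1)
\]
is supported on exponents of norm less than $\|a\|$.
\end{lemma}

\begin{proof}
For dominant $b,b'$ and $g\in B_d$, the rearrangement inequality gives $\langle gb,b'\rangle\le\langle b,b'\rangle$.
Suppose that $\sum_tg_tb_t=a$.
Pairing with $b_s$ forces $\langle g_tb_t,b_s\rangle=\langle b_t,b_s\rangle$ for all $t$, and the case $t=s$ gives $g_sb_s=b_s$.
This proves the claim about $W_a$, and shows that the coefficient of $x^a$ in the product is $T_L\cdots T_1$.

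If $a'=\sum_tg_tb_t$ is dominant, then $\|a'\|^2=\sum_t\langle g_tb_t,a'\rangle\le\langle a,a'\rangle$.
Thus $\|a-a'\|^2\le\|a\|^2-\|a'\|^2$, so either $a'=a$ or $\|a'\|<\|a\|$.
By isotropy it is enough to consider dominant exponents.
\end{proof}

Let $w_j=e_1+\dots+e_j$ for $0\le j\le d$.
A dominant $a$ with $a_1\le L$ is the sum of its \emph{levels}
\[
b_t=\sum_{l:\,a_l\ge t}e_l\in\{w_0,\dots,w_d\},\qquad t=1,\dots,L.
\]
The scalar filter $y_j=\Omega_{w_j}(1)$ has radius at most $1$.
It is the $j$th elementary symmetric polynomial in the $c_l$ of \eqref{eq:cs}, and $y_0=1$.

\begin{lemma}\label{lem:module}
If $m\ge m_1\ge d$, then $\cF_m$ is spanned by the products $PG$, where $G\in\cF_{m_1}$ and $P$ is a homogeneous polynomial of degree $m-m_1$ in $y_0,\dots,y_d$.
\end{lemma}

\begin{proof}
It suffices to show that $\cF_m=\sum_jy_j\cF_{m-1}$ for $m>d$.
We show that $\Omega_a(T)$ lies in the right side by induction on $\|a\|^2$.
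If $a_1<m$, use $y_0=1$.
If $a_1=m$, then $a$ has $m>d$ nonzero levels, so two of them equal the same $w_j$.
Then $a'=a-w_j$ is dominant, $a'_1=m-1$, and $W_{a'}=W_a$ by Lemma~\ref{lem:leading}.
By the same lemma, $\Omega_a(T)-y_j\Omega_{a'}(T)\in\cF_m$ is supported on exponents of smaller norm.
\end{proof}

Fix $L$ and a dominant $a$ with $a_1\le L$.
We say that a linear map $T$ \emph{splits with order $h$} if $T=T_L\cdots T_1$, where each $T_t$ maps between tensor spaces of order at most $h$ and commutes with $W_{b_{\tau(t)}}$, for some permutation $\tau$ of $1,\dots,L$.
The freedom to choose $\tau$ is what will keep the order low.

\begin{lemma}\label{lem:criterion}
Suppose that, for every dominant $a$ with $a_1\le L$, the maps $\cT_{k,p}\to\cT_{k',p'}$ commuting with $W_a$ are spanned by maps that split with order $h$.
Then every filter in $\cF_L$ is computed by a $1$-network of depth $L$ and order at most $h$.
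\end{lemma}

\begin{proof}
If $T$ splits, the filters $\Omega_{b_{\tau(t)}}(T_t)$ form such a network.
By Lemma~\ref{lem:leading} it computes $\Omega_a(T)$ up to an element of $\cF_L$ supported on exponents of smaller norm.
Induct on $\|a\|^2$.
\end{proof}

\subsection{Equal parities and low dimensions}

\begin{lemma}\label{lem:same}
Let $a$ be dominant with $a_1\le L$.
The maps $\cT_{k,p}\to\cT_{k',p}$ commuting with $W_a$ are spanned by maps that split in such a way that the successive orders $k=k_0,k_1,\dots,k_L=k'$ form a convex sequence.
In particular, these maps split with order $k_+$.
\end{lemma}

\begin{proof}
The maps in question are the $W_a$-invariant tensors with $k+k'$ indices.
They are spanned by the $W_a$-averages of the standard basis tensors.
A basis tensor partitions the index positions into blocks according to the axis they carry.
Give a block the label $t$ if its axis lies in $D_t$.
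The average is zero if a block with label $0$ has odd size.
Otherwise it is proportional to the sum of basis tensors over all assignments of distinct axes to the blocks that respect the labels.

Dropping distinctness adds sums of the same kind with fewer blocks.
By induction on the number of blocks, the invariants are therefore spanned by tensor products of block tensors $\sum_{l\in D_t}e_l^{\otimes j}$, with $j$ even when $t=0$.
Such a block tensor equals $\Theta_{t,j}-\Theta_{t+1,j}$, where
\[
\Theta_{t,j}=\sum_{l:\,a_l\ge t}e_l^{\otimes j}.
\]
Here $\Theta_{L+1,j}=0$, the tensor $\Theta_{t,j}$ is $W_{b_t}$-invariant for $1\le t\le L$, and $\Theta_{0,j}$ is $B_d$-invariant for even $j$.

Expand the product and collect the factors by $t$, placing those with $t=0$ among those with $t=1$.
Up to permutations of the input indices and of the output indices, each term is $S_1\otimes\dots\otimes S_L$, where $S_t:(\R^d)^{\otimes i_t}\to(\R^d)^{\otimes j_t}$ commutes with $W_{b_t}$.
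Apply the $S_t$ one at a time, with the identity on the other indices, in nondecreasing order of $j_t-i_t$.
The increments of the order are then nondecreasing.
\end{proof}

\begin{lemma}\label{lem:low}
Let $d\in\{2,3\}$ and $p\ne p'$.
Then the hypothesis of Lemma~\ref{lem:criterion} holds with $h=\max\{k_+,1\}$.
\end{lemma}

\begin{proof}
Suppose first that $k=k'=0$.
The group $W_a$ is generated by reflections, so a nonzero map commutes with it only if it is trivial.
In that case all of $w_1,\dots,w_d$ are levels of $a$.
For $d=2$ compose $1\mapsto w_1$ with $\xi\mapsto\det(\xi,w_2)$.
For $d=3$ compose $1\mapsto w_1$, $\xi\mapsto\xi\times w_2$, and $\xi\mapsto\langle\xi,w_3\rangle$.
The $j$th map commutes with $W_{w_j}$, exactly one map changes parity, and the composite is nonzero.
Use identities at the other levels.

Now let $k_+\ge1$.
If $d=2$, a quarter turn on one index is a $B_2$-equivariant isomorphism $\cT_{k_+,+}\to\cT_{k_+,-}$, so Lemma~\ref{lem:same} applies.

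Let $d=3$.
If $a$ has at most one distinct nonzero level, then $W_a=W_{b_1}$, and we take $T_1=T$ followed by identities.
If it has exactly two, say $b$ and $b'$, then $W_a$ is generated by the reflection in the plane that they span.
Expand $T$ using the basis $b,b',b\times b'$ in each index.
Since $T$ changes parity and commutes with this reflection, each term contains $b\times b'$ an odd number of times.
If $a$ has three distinct nonzero levels, then $W_a$ is trivial, and we expand one index in the basis of their pairwise cross products.
In both cases, $T$ is a sum of terms consisting of a cross product $b\times b'$ of two distinct levels in one index and a $W_a$-invariant tensor $T^0$ of positive parity in the others.

By transposition we may assume that the distinguished index is an output index.
By Lemma~\ref{lem:same} we may assume that $T^0:\cT_{k,p}\to\cT_{k'-1,p}$ splits with a convex sequence of orders from $k$ to $k'-1$.
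All terms of this sequence after the initial one are at most $k_+-1$.
Indeed, they are less than $k$ if $k\ge k'$, and at most $k'-1$ otherwise.
So there is room for one more index.
Choose a step with level $b$ and a step with level $b'$; up to sign, we may assume that the former comes first.
At the former, append an index holding $b$.
At the latter, apply $\xi\mapsto\xi\times b'$ to that index.
These operations commute with $W_b$ and $W_{b'}$ respectively, and the second changes the parity.
\end{proof}

\subsection{Opposite parities in every dimension}

In this subsection $p=+1$ and $p'=-1$, which is no loss of generality, and $K$ and $\rho$ are those of the fixed orders $k,k'$.
For any two tensor spaces of order at most $K$, let $\cN_L$ denote the filters between them computed by $r$-networks of depth $L$ and order at most $K$.
We begin with the count that produces $\rho$.

\begin{lemma}\label{lem:count}
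Let $n_{10},n_{01},n_{11},n_{21},n_{12}$ be nonnegative integers such that
\begin{gather}
n_{10}+n_{11}+2n_{21}+n_{12}\le k,\qquad n_{01}+n_{11}+n_{21}+2n_{12}\le k',\label{eq:budget}\\
n_{11}+n_{21}>0\ \Rightarrow\ n_{01}>0,\qquad n_{11}+n_{12}>0\ \Rightarrow\ n_{10}>0.\label{eq:terminal}
\end{gather}
Then $\kappa:=n_{11}+2n_{21}+2n_{12}\le\rho$.
\end{lemma}

\begin{proof}
We may assume $k\ge k'$ and $\kappa>0$.
If $n_{11}+n_{21}>0$, then $n_{01}\ge1$ and $\kappa\le2(k'-1)$.
Otherwise $2\le\kappa=2n_{12}\le k'$.
In both cases $k'\ge2$ and $\kappa\le2k'-2$.

It remains to show $3\kappa\le2(k+k'-2)$ when $k\le2k'-3$.
If $n_{10},n_{01}\ge1$, adding the inequalities \eqref{eq:budget} gives $\frac32\kappa\le2n_{11}+3n_{21}+3n_{12}\le k+k'-2$.
Otherwise \eqref{eq:terminal} shows that $n_{11}$ and one of $n_{21},n_{12}$ vanish.
Then $\kappa$ is even and at most $k$, hence at most $2k'-4$.
So $3\kappa\le2k+(2k'-4)$.
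\end{proof}

The plan is to show that every filter is computed by a network after multiplication by a power of a suitable scalar filter, and then to remove this factor.
For $z\in\R$ put
\[
\Lambda_z=\prod_{l=1}^d(c_l+z)=\sum_{j=0}^dz^{d-j}y_j,\qquad u_l=\frac1{c_l+z},\qquad v_l=\frac{s_l}{c_l+z}.
\]
Let $R_m$ be the space of all Laurent polynomials of radius at most $m$, and consider the ring $R^z=\bigcup_m\Lambda_z^{-m}R_m$.
In one variable, $R_m$ consists of the expressions $P(c_1)+s_1Q(c_1)$ with $\deg P\le m$ and $\deg Q\le m-1$.
Consequently
\begin{equation}\label{eq:basis}
\Lambda_z^{-m}R_m=\operatorname{span}\Bigl\{\prod_lv_l^{\nu_l}u_l^{\mu_l}:\ \nu_l\in\{0,1\},\ \mu_l\ge0,\ \nu_l+\mu_l\le m\Bigr\}.
\end{equation}
The reflection of axis $l$ fixes $u_l$ and negates $v_l$, and $v_l^2=(1-zu_l)^2-4u_l^2$.
In particular $R^z=\bigoplus_{\nu\in\{0,1\}^d}v^\nu\,\R[u_1,\dots,u_d]$.

Call an isotropic matrix $X$ over $R^z$ \emph{good} if $\Lambda_z^{rL}X\in\cN_L$ for some $L$.
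The same then holds for all larger $L$, because multiplication by $\Lambda_z^r$ is a layer.
So linear combinations and products of good matrices are good.
By Lemmas~\ref{lem:criterion} and \ref{lem:same}, every isotropic matrix over $R^z$ between tensor spaces of equal parity and order at most $K$ is good.

\begin{lemma}\label{lem:good}
For every $z$, every isotropic matrix over $R^z$ from $\cT_{k,+}$ to $\cT_{k',-}$ is good.
\end{lemma}

\begin{proof}
For a word $I$ of length $|I|$ in the axes, let $e_I$ be the corresponding basis tensor.
Given words $I,J$, let $E_{JI}=e_Je_I^\top:\cT_{|I|,+}\to\cT_{|J|,-}$.
An axis $l$ has \emph{type} $(i,j)$ if it occurs $i$ times in $I$ and $j$ times in $J$.
Put $\nu_l=1$ if $i+j$ is even and $\nu_l=0$ otherwise.
With $\Av(X)=\sum_\sigma\sigma\cdot X$, the sum over all unsigned permutation matrices, define
\[
[J,I;F]=\Av(v^\nu F\,E_{JI}),\qquad F\in\R[u_1,\dots,u_d].
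\]
A parity-changing matrix is invariant under the reflections of the axes exactly when each $(J,I)$ entry lies in the corresponding $v^\nu\R[u]$.
Hence these \emph{symbols} are isotropic and span all isotropic parity-changing matrices.
We show that every symbol with $|I|\le k$ and $|J|\le k'$ is good.

If $Y$ is isotropic, then $\Av(X)Y=\Av(XY)$ and $Y\Av(X)=\Av(YX)$.
We use this with the parity-preserving isotropic matrices
\[
Y_{i',i}=\sum_{l=1}^dv_l^{\epsilon}\,e_l^{\otimes i'}(e_l^{\otimes i})^\top,\qquad \epsilon\in\{0,1\},\quad\epsilon\equiv i+i'\pmod 2,
\]
acting on selected indices and as the identity on the rest.
They are good whenever the total orders on both sides are at most $K$.
Each operation on $I$ below has a transposed version on $J$.

\emph{Step 1: removing repetitions.}
Let $l$ have type $(i,j)$.
Let $I'$ be obtained from $I$ by deleting occurrences of $l$ until $i'\ge1$ remain.
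Then $E_{JI'}Y_{i',i}=v_l^\epsilon E_{JI}$.
If $i-i'$ is even, the deletion does not change $\nu_l$.
If $i-i'$ is odd and $i+j$ is even, it changes $\nu_l$ from $1$ to $0$.
In both cases
\[
[J,I;F]=[J,I';F]\,Y_{i',i}.
\]
We can thus replace $i\ge3$ by $i-2$, and replace $i=2$ by $1$ when $j$ is even.
Doing the same for $J$, we reduce to symbols in which every axis has one of the types
\[
(0,0),\quad(1,0),\quad(0,1),\quad(1,1),\quad(2,1),\quad(1,2).
\]
This reduction preserves the set of axes occurring in each word.
The numbers $n_{ij}$ of axes of each type satisfy \eqref{eq:budget}.

\emph{Step 2: reducing to condition \eqref{eq:terminal}.}
Consider the two properties ``some axis occurs in $J$ but not in $I$'' and ``some axis occurs in $I$ but not in $J$''.
We induct on the number of them that fail, applying Step~1 at each stage.

Suppose that $n_{01}=0$ and that some axis $l$ has type $(i,1)$ with $i\in\{1,2\}$.
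Let $I'$ be $I$ with every $l$ deleted, and let $I^t$ be $I$ with every $l$ replaced by $t$.
Then $E_{JI'}Y_{0,i}=\sum_tv_t^\epsilon E_{JI^t}$.
The exponent $\nu_l$ is $0$ for the pair $(I',J)$ and is $\epsilon$ for the pair $(I,J)$.
Therefore
\[
[J,I;F]=[J,I';F]\,Y_{0,i}-\sum_{t\ne l}[J,I^t;F_t],\qquad F_t\in\{F,v_t^2F\}\subset\R[u].
\]
In every symbol on the right, $l$ occurs only in the output word.
Every axis that occurred only in the input word still does so, and no word has become longer.
So fewer of the two properties fail.
The case $n_{10}=0<n_{11}+n_{12}$ is symmetric.
We may therefore assume \eqref{eq:terminal}, and Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:total}
|I|+|J|+n_{00}=d+\kappa\le d+\rho\le2K+r.
\end{equation}

\emph{Step 3: naming all but $r$ axes.}
If $l$ has type $(0,0)$, then $[J,I;F]=[J,Il;F]\,Y_{1,0}$, where $Il$ is $I$ with $l$ appended.
We can likewise append $l$ to $J$.
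Both words have length at most $K$, so by \eqref{eq:total} we can distribute $\max\{n_{00}-r,0\}$ such axes between them while keeping both lengths at most $K$.
It remains to treat a symbol with $|I|,|J|\le K$ whose set $Z$ of unused axes has $|Z|\le r$.

\emph{Step 4: reducing to one layer.}
If $l$ occurs in $I$, then $[J,I;u_lF]$ is $[J,I;F]$ times the good matrix $\operatorname{diag}(u_1,\dots,u_d)$, acting on a position where $l$ occurs.
The same holds for $J$.
Symmetric polynomials in $u$ factor out of a symbol as good scalar matrices.
Thus goodness of a symbol is preserved when $F$ is multiplied by an element of the algebra $\mathcal B$ generated by the symmetric polynomials and the $u_l$ with $l\notin Z$.

The algebra $\mathcal B$ contains the power sums of $(u_l)_{l\in Z}$, and hence the coefficients of the monic polynomial $\prod_{l\in Z}(t-u_l)$.
So $\R[u]$ is spanned over $\mathcal B$ by monomials $F$ in $(u_l)_{l\in Z}$ with all exponents at most $r-1$.
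For such $F$, equation \eqref{eq:basis} shows that $\Lambda_z^r[J,I;F]$ is an isotropic filter of radius at most $r$.
It lies in $\cN_1$, so the symbol is good.
\end{proof}

\begin{lemma}\label{lem:opposite}
There is an $L_0$ such that $\cF_{rL}=\cN_L$ for filters from $\cT_{k,+}$ to $\cT_{k',-}$ and all $L\ge L_0$.
\end{lemma}

\begin{proof}
Let $(G_j)$ be a basis of $\cF_{rd}$.
By Lemma~\ref{lem:good}, each $\Lambda_z^{-rd}G_j$ is good.
So there is a $q\ge1$ such that $\Lambda_z^{rq}G_j\in\cN_{d+q}$ for all $j$ and all $z\in\{0,\dots,d\}$.
Put $L_0=d+(d+1)q$ and let $L\ge L_0$.

By the Vandermonde determinant, $\Lambda_0,\dots,\Lambda_d$ have the same span as $y_0,\dots,y_d$.
Lemma~\ref{lem:module} therefore shows that $\cF_{rL}$ is spanned by products $PG_j$, where $P$ is a monomial of degree $r(L-d)\ge(d+1)rq$ in $\Lambda_0,\dots,\Lambda_d$.
Each such monomial is divisible by some $\Lambda_z^{rq}$.
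The quotient has degree $r(L-d-q)$, so it can be applied in $L-d-q$ further layers.
Hence $PG_j\in\cN_L$.
The inclusion $\cN_L\subseteq\cF_{rL}$ is clear.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Lemma~\ref{lem:module} reduces the question of width to scalar filters.

\begin{lemma}\label{lem:width}
Let $P$ be homogeneous of degree $n\ge1$ in $y_0,\dots,y_d$, and let $L\ge n$.
Then $P$ is computed by a $1$-network of scalar channels with depth $L$ and width $O(1+\sqrt{n^d/L})$.
The implied constant depends only on $d$.
\end{lemma}

The difficulty is that there are no spare layers when $L=n$.
We find room by treating a frequently occurring variable of each monomial as if it were the identity.

\begin{proof}
Let $q=\lfloor\sqrt{L/n}\rfloor\ge\frac12\sqrt{L/n}$.
We will write $P$ as a sum of $O(q^2)$ pieces, each computed with depth $n$ and width $O(1+n^{(d-1)/2}/q)$.
This suffices.
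Run the pieces in $q^2$ consecutive rounds of $O(1)$ parallel pieces, with one extra channel carrying the input and another accumulating the outputs.
The depth is $q^2n\le L$, and identity layers fill the rest.

If $n<d(d+1)$, take the monomial terms of $P$ as the pieces.
Otherwise set $h=\lfloor\sqrt{n/(d(d+1))}\rfloor$ and $\ell=h^2$, so that $d\ell\le n/(d+1)$ and $n/\ell=O(1)$.
For each monomial $y^\alpha$ of degree $n$, choose $i$ with $\alpha_i\ge d\ell$.
For $j\ne i$ write $\alpha_j=\ell\gamma_j+\beta_j$ with $0\le\beta_j<\ell$.
Then
\[
y^\alpha=\mu\cdot y_i^{d\ell}\prod_{j\ne i}(y_j/y_i)^{\beta_j},
\]
where $\mu$ is a monomial of degree $n-d\ell$, with nonnegative exponents, determined by $i$ and $\gamma$.
There are $O(1)$ pairs $(i,\gamma)$.
So $P$ is a sum of $O(1)$ terms $\mu\,y_i^{d\ell}Q(t_1,\dots,t_d)$, where $t_1,\dots,t_d$ are the ratios $y_j/y_i$ and $Q$ has degree less than $\ell$ in each variable.

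Put $\bar t=(t_1,\dots,t_{d-1})$ and $\Gamma=\{0,\dots,h-1\}^{d-1}$.
Expanding exponents in base $h$ gives
\[
Q=\sum_{\eta,\xi\in\Gamma}\bar t^{\,h\eta}\,Q_{\eta\xi}(t_d)\,\bar t^{\,\xi}.
\]
Divide $\Gamma$ into at most $q$ parts of size at most $w=\lceil h^{d-1}/q\rceil$.
Restricting $\eta$ to one part and $\xi$ to one part divides $Q$ into at most $q^2$ pieces.
Each is the product of a row, a matrix, and a column.
We factor these three into matrices with affine entries.
\begin{itemize}
\item The column $(\bar t^{\,\xi})_\xi$ is obtained from a constant column by $(d-1)(h-1)$ diagonal factors, whose diagonal entries are variables or $1$.
\item The matrix $(Q_{\eta\xi})=\sum_{j<\ell}Q^{(j)}t_d^j$ is applied by Horner's rule. Start with the constant map $\phi\mapsto(\phi,Q^{(\ell-1)}\phi)$, apply $(\phi,\psi)\mapsto(\phi,t_d\psi+Q^{(j)}\phi)$ for $j=\ell-2,\dots,0$, and project onto $\psi$. This takes $\ell-1$ factors besides the constant ones.
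\item The row $(\bar t^{\,h\eta})_\eta$ is obtained from a constant row by $(d-1)h(h-1)$ diagonal factors.
\end{itemize}
The total is $d(\ell-1)$ factors besides the constant ones.
Insert $d$ identity factors and absorb the constant ones into their neighbors.
We obtain exactly $d\ell$ factors, each with at most $2w$ rows and columns.
Multiplying every factor by $y_i$ makes its entries linear forms in $y_0,\dots,y_d$, which are isotropic filters of radius at most $1$.
The monomial $\mu$ takes $n-d\ell$ more layers of width $1$.
Each piece thus has depth $n$ and width at most $2w=O(1+n^{(d-1)/2}/q)$.
\end{proof}

Every network computes a linear equivariant map.
In view of Proposition~\ref{prop:source}, Theorem~\ref{thm:main} follows from the statement below, which does not involve $N$.

\begin{theorem*}[Restatement of \ref{thm:main} for filters]
There are constants $c$ and $L_0\ge1$ such that, for every $L\ge\max\{m/r,L_0\}$, every $C\in\cF_m$ is computed by an $r$-network of depth $L$, order at most $K$, and width at most \eqref{eq:width}.
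One can take $L_0=1$ if $p=p'$, or $d\le3$, or $r\ge d$.
\end{theorem*}

\begin{proof}
We first ignore the width, and show that all of $\cF_{rL}$ is computed with depth $L$ and order at most $K$.
If $r\ge d$, this holds for all $L\ge1$ by Lemma~\ref{lem:module} with $m_1=r$.
If $p=p'$, it holds for all $L\ge1$ by Lemmas~\ref{lem:criterion} and \ref{lem:same}, after merging layers.
If $p\ne p'$ and $r<d\le3$, then $K\ge\max\{k_+,1\}$, and we use Lemma~\ref{lem:low} in place of Lemma~\ref{lem:same}.
In the remaining cases it holds for $L\ge L_0$ by Lemma~\ref{lem:opposite}.

Put $L_1=\max\{d,L_0\}$ and $m_1=rL_1$.
For each $L'$ with $L_0\le L'\le L_1$, fix networks of depth $L'$ and order at most $K$ for a basis of $\cF_{rL'}$.
Running them in parallel computes every element of $\cF_{rL'}$ with width bounded by a constant.
If $m\le m_1$, take $L'=\min\{L,L_1\}$ and add identity layers.

If $m>m_1$, Lemma~\ref{lem:module} gives $C=\sum_jG_jP_j$, where $(G_j)$ is the fixed basis of $\cF_{m_1}$ and each $P_j$ is homogeneous of degree $n=m-m_1$ in $y_0,\dots,y_d$.
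Apply Lemma~\ref{lem:width} to $P_j$ with depth $rL-m_1\ge n$.
Replace each scalar channel by a copy of $\cT_{k,p}$, and merge layers to obtain an $r$-network of depth $L-L_1$.
Follow it by the network of depth $L_1$ for $G_j$, and sum over $j$.
The result has depth $L$ and order at most $K$.
Since $m\le rL$, we have $n/(rL-m_1)\le m/(rL)$, so its width is $O(1+\sqrt{m^d/L})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Part (a) rests on two lemmas.
The first says that a change of parity must name many axes, and the second that certain tensors must name some axes repeatedly.

\begin{lemma}\label{lem:switch}
Let $H$ be an isotropic filter of radius at most $r$ between tensor spaces of opposite parities.
If at least $r+1$ axes occur in neither $I$ nor $J$, then the entry $H_{JI}$ is zero.
\end{lemma}

\begin{proof}
Let $a\in[-r,r]^d$ be an exponent.
Among the unused axes, either one has $a_l=0$, or two have $|a_l|=|a_{l'}|$.
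So some reflection in $B_d$ fixes $a$ and moves only unused axes.
Invariance under this reflection gives $H(a)_{JI}=-H(a)_{JI}$.
\end{proof}

For disjoint sets of axes $S,S'$, let $B_S\times B_{S'}$ be the product of their signed permutation groups.
Let $\chi_{S,S'}$ be its character given by the sign of the underlying permutation of $S$ times the product of the signs on $S'$.
Then
\[
\pi_{S,S'}=\frac1{|B_S\times B_{S'}|}\sum_{g\in B_S\times B_{S'}}\chi_{S,S'}(g)\,g
\]
acts as an orthogonal projection on every tensor space.
Put $\omega(i,j)=2\max\{i-1,0\}+j$.

\begin{lemma}\label{lem:cost}
If $\theta\in\cT_{h,+}$ is fixed by $\pi_{S,S'}$ and $\theta_I\ne0$, then at least $\omega(|S|,|S'|)$ letters of $I$ lie in $S\cup S'$.
Conversely, if $h\ge\omega(|S|,|S'|)$ and some axis lies outside $S\cup S'$, then $\pi_{S,S'}$ is nonzero on $\cT_{h,+}$.
Both statements hold for $\cT_{h,-}$ with $\omega(|S'|,|S|)$ in place of $\omega(|S|,|S'|)$.
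\end{lemma}

\begin{proof}
The tensor $\theta$ transforms by $\chi_{S,S'}$.
Reflecting single axes shows that each axis of $S'$ occurs in $I$ an odd number of times, and each axis of $S$ an even number of times.
If two axes of $S$ were absent, their transposition would give $\theta_I=-\theta_I$.
This proves the bound.

For the converse, antisymmetrize over permutations of $S$ the product of the $e_l\otimes e_l$ for all but one $l\in S$.
Symmetrize over permutations of $S'$ the product of the $e_l$ for $l\in S'$.
An empty set contributes the scalar $1$.
Take the tensor product of these two nonzero tensors, and fill the remaining positions with an axis outside $S\cup S'$.
The statements for negative parity follow from $\chi_{S,S'}\cdot\det=\chi_{S',S}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Every network has order at least $k_+$, so there is nothing to prove if $K=k_+$.
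Otherwise we may assume $p=+1$, $p'=-1$, and $k\ge k'$, and we have
\begin{equation}\label{eq:small}
k+k'\le2(K-1)\le d+\rho-r-1.
\end{equation}

\emph{Step 1: choosing the sizes.}
We choose integers $n_1,n_2\ge0$ and $\delta\in\{0,1\}$, with $n_1,n_2\ge1$ if $\delta=1$, such that the numbers
\[
n=n_1+n_2+\delta,\qquad\alpha=\omega(n_1,n_2+\delta),\qquad\beta=\omega(n_2,n_1+\delta)
\]
satisfy
\begin{equation}\label{eq:sizes}
\alpha\le k,\qquad\beta\le k',\qquad\alpha+\beta=n+\rho.
\end{equation}
If $k'\le1$, take $n_1=n_2=\delta=0$.
If $k'\ge2$ and $k\ge2k'-2$, take $n_1=k'$ and $n_2=\delta=0$.
Otherwise $k'\le k\le2k'-3$.
Write $k+k'-2=3q+s$ with $s\in\{0,1,2\}$, and let $\delta=1$ exactly when $s=2$, so that $\rho=2q+\delta$.
Take $n_2=k'-q-\delta$ and $n_1=q+2-n_2$.
From $3q\le3k'-5$ we get $q\le k'-2$, so $n_2\ge1$.
From $3q+s\ge2k'-2$ we get $3n_1\ge k'+2-2s+3\delta>0$.
Now $\beta=k'$ and $\alpha+\beta=3q+2+2\delta=n+\rho\le k+k'$, which proves \eqref{eq:sizes}.
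In all cases \eqref{eq:small} and \eqref{eq:sizes} give $n<d$.

Partition $\{1,\dots,n\}$ into sets $S_1,S_2,X$ of sizes $n_1,n_2,\delta$, with $X=\{n\}$ if $\delta=1$.
Put
\[
\pi=\pi_{S_1,\,S_2\cup X},\qquad\pi'=\pi_{S_1\cup X,\,S_2}.
\]
By Lemma~\ref{lem:cost} there are unit tensors $\theta\in\cT_{k,+}$ and $\theta'\in\cT_{k',-}$ with $\pi\theta=\theta$ and $\pi'\theta'=\theta'$.

\emph{Step 2: one change of parity.}
Let $H$ be an isotropic filter of radius at most $r$ from $\cT_{h,+}$ to $\cT_{h',-}$, where $h,h'\le K-1$.
We claim that
\begin{equation}\label{eq:vanish}
\pi H\pi=\pi'H\pi=\pi'H\pi'=0.
\end{equation}
We have $\omega(n_1+\delta,n_2)\ge\alpha$ and $\omega(n_2+\delta,n_1)\ge\beta$.
By Lemma~\ref{lem:cost}, an entry $H_{JI}$ can contribute to one of these products only if $I$ has at least $\alpha$ letters in $\{1,\dots,n\}$ and $J$ has at least $\beta$.
The number of other letters is then at most $2(K-1)-n-\rho\le d-n-r-1$.
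So at least $r+1$ of the axes $n+1,\dots,d$ are unused, and Lemma~\ref{lem:switch} proves the claim.

\emph{Step 3: a functional that vanishes on networks.}
Let a bar denote the substitution $x_1=\dots=x_n=1$.
If $C$ is isotropic, then $\overline C$ commutes with the signed permutation group $B_n$ of the first $n$ axes, and hence with $\pi$ and $\pi'$.
Let $\partial$ be $\partial/\partial x_n$ if $\delta=1$ and the identity if $\delta=0$.
Define a Laurent polynomial in $x_{n+1},\dots,x_d$ by
\[
\Phi(C)=\langle\theta',\overline{\partial C}\,\theta\rangle=\langle\theta',\pi'\,\overline{\partial C}\,\pi\theta\rangle.
\]
Expand a network of order less than $K$ as a sum over paths through its channels.
Each path passes from positive to negative parity at some layer.
So the computed filter is a sum of products $FHG$, with $F,G$ isotropic and $H$ as in Step~2.
If $\delta=0$, then $\pi'\,\overline{FHG}\,\pi=\overline F(\pi'\overline H\pi)\overline G=0$.
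If $\delta=1$, the product rule and the commutation relations give
\[
\pi'\,\overline{\partial(FHG)}\,\pi
=\pi'\,\overline{\partial F}\,(\pi\overline H\pi)\,\overline G
+\overline F\;\overline{\partial(\pi'H\pi)}\;\overline G
+\overline F\,(\pi'\overline H\pi')\,\overline{\partial G}\,\pi,
\]
which is zero by \eqref{eq:vanish}.
Thus $\Phi$ vanishes on every filter computed with order less than $K$.

\emph{Step 4: a filter on which it does not vanish.}
Let $\gamma=\sum_{l\in X}e_l+\sum_{l>n}l\,e_l$ and
\[
C^\star=\sum_{g\in B_d}(g\theta')(g\theta)^\top x^{g\gamma}.
\]
This filter is isotropic and has radius at most $d$.
The equalities $(g\gamma)_l=l$ for all $l>n$ hold exactly when $g\in B_n$.
The coefficient of $\prod_{l>n}x_l^l$ in $\Phi(C^\star)$ is therefore
\[
\sum_{g\in B_n}\langle\theta',g\theta'\rangle\,\langle\theta,g\theta\rangle\prod_{l\in X}\langle e_l,ge_l\rangle.
\]
Both $\theta$ and $\theta'$ are eigenvectors of the reflections of the first $n$ axes.
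The axes whose reflections negate $\theta$ are those in $S_2\cup X$, and the axes whose reflections negate $\theta'$ are those in $S_2$.
By orthogonality of eigenspaces, a term vanishes unless $g$ preserves both sets of axes, that is, unless $g\in B_{S_1}\times B_{S_2}\times B_X$.
For such $g$, the product of the first two factors is $\chi_{S_1\cup X,S_2}(g)\,\chi_{S_1,S_2\cup X}(g)=\prod_{l\in X}\langle e_l,ge_l\rangle$, so the term equals $1$.
Hence $\Phi(C^\star)\ne0$, and $C^\star$ is not computed with order less than $K$.

Finally, distinct filters of radius less than $N/2$ define distinct maps on the torus.
This gives the statement about $f_{C^\star}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b) and (c)]
A network of depth $L$ computes an isotropic filter of radius at most $rL$, which proves (b).

For (c), let $\mathcal V$ be the space of linear equivariant maps of radius at most $m$.
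Each exponent with $m>a_1>\dots>a_d\ge1$ has trivial stabilizer, so it supports a nonzero filter $\Omega_a(T)$.
These filters have disjoint supports on the torus, and hence $\dim\mathcal V\ge\binom{m-1}{d}$.
After padding hidden layers with zeros and forgetting isotropy, all networks of depth $L$ and width at most $w$ are described by at most $(2r+1)^dLw^2$ real parameters.
The computed map is a polynomial function of these parameters.
Compose this function with a linear projection onto $\mathcal V$.
If there are fewer parameters than $\dim\mathcal V$, the image is a null set in $\mathcal V$.
The union of these images over the countably many such pairs $(L,w)$ is also null.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nonlinear}}

\begin{proof}
For (a), replace each hidden scalar channel $A$ by the pair $A,-A$, and let the next layer use $A=\operatorname{ReLU}(A)-\operatorname{ReLU}(-A)$.
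For any other channel, choose both linear combinations in the vector-neuron activation to be that channel.
Their inner product is nonnegative, so the activation is the identity.

For (b), suppose that such a nonlinear network computes a linear map $f$.
On the zero input every hidden image is fixed by $G_{N,d}$, so it is constant with a $B_d$-invariant value.
The derivative of an equivariant nonlinearity at such a value commutes with $B_d$, and can be absorbed into a neighboring filter.
By the chain rule, the derivative of the network at zero is computed by an $r$-network with the same feature spaces.
This derivative is $f$, so Theorem~\ref{thm:sharp} applies.
\end{proof}

\end{document}
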